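\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheoremstyle{st}{}{}{}{\parindent}{\itshape}{:}{ }{}
\theoremstyle{st}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}_{con}}
\newcommand{\VG}{\mathcal{V}^{\mathcal{G}}}
\newcommand{\RG}{\mathcal{R}^{\mathcal{G}}}
\newcommand{\RV}{\mathcal{R}^{\mathcal{V}}}
\newcommand{\Rf}{\mathcal{R}^{f,G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Worst-Case Systems for Guaranteed Reachability\\ with Unknown Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
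Suppose that a control-affine system is known only through its drift $f(0)$ and input matrix $G(0)$ at one state, and through Lipschitz bounds on $f$ and $G$. Its guaranteed reachable set is then an intersection over infinitely many systems. We ask whether the worst case in this intersection is realized by an actual system. For inputs in the unit ball and dynamics confined to the image of $G(0)$, the answer is governed by the rates at which three unit vectors turn along an extremal. Let $\kappa$ be the ratio of the extreme nonzero singular values of $G(0)$. If the drift is uncertain and $G(0)$ has rank at least two, the differential inclusion of guaranteed velocities misses part of the guaranteed reachable set at every horizon, unless $f(0)=0$ and $\kappa=1$. If the system is known to be driftless, the inclusion recovers the entire set on short horizons exactly when $\kappa<1+\sqrt2$. In that driftless case, one system reproduces the set up to an error $o(T^2)$ in the horizon $T$ exactly when $\kappa\le(1+\sqrt5)/2$, and does so without error on short horizons only when $\kappa=1$. We apply the results to data from earlier vehicle and quadrocopter studies.
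\end{abstract}

\section{Introduction}

After a failure, a vehicle may have to choose a destination before it has a model of its new dynamics. Ornik \cite{O20} and Shafa and Ornik \cite{SO} proposed to choose from the \textit{guaranteed reachable set (GRS)}, which consists of the states reachable by every system that has the measured dynamics at one point and obeys given Lipschitz bounds. They approximate the GRS from inside by moving only with velocities that all such systems possess. This approximation allows a different system to be the worst one at each state and in each direction. The true system, however, is the same throughout the flight. When the approximation rejects a destination, it is therefore not clear that any consistent system fails to reach it.

This paper asks when the worst case is realized by one system, either along one trajectory or along all trajectories at once. We work under the assumptions of \cite{SO}, recalled in Section~2. Write $L_f$ and $L_G$ for the Lipschitz bounds on the drift and the input matrix, and $\kappa$ for the ratio of the extreme nonzero singular values of $G(0)$. We give a necessary condition for realizing the worst case along an extremal trajectory, and show that its strict form is sufficient on short horizons. This leads to three results.
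\begin{enumerate}
\item[(i)] Let $L_f>0$ and $\operatorname{rank}G(0)\ge2$. Guaranteed velocities generate the entire GRS at all horizons if $f(0)=0$ and $\kappa=1$, and at no positive horizon otherwise (Theorem~\ref{thm:drift}, which also settles rank one).
\item[(ii)] Let $L_f=0$ and $f(0)=0$. Guaranteed velocities generate the entire GRS at all short horizons if $\kappa<1+\sqrt2$, and at no positive horizon otherwise (Theorem~\ref{thm:silver}).
\item[(iii)] Let $f(0)=0$ and $\kappa>1$. On short horizons $T$, the GRS is not the reachable set of any consistent system. It is within $O(T^3)$ of one if $L_f=0$ and $\kappa\le(1+\sqrt5)/2$. In all other cases the least error has order $T^2$ (Theorem~\ref{thm:golden}).
\end{enumerate}
The two thresholds, the silver and the golden ratio, are the same in every dimension. The results also show that uncertainty in the drift and uncertainty in the actuation are not interchangeable, although the guaranteed velocities near the origin depend only on $L_f+L_G$.

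The closest earlier works are \cite{O20,SO}. The first observes that guaranteed velocities generate the GRS in a scalar example, and that intersecting velocity sets can lose states for general differential inclusions. The second leaves conditions for equality as an open problem. Theorem~\ref{thm:drift} solves that problem under the standing assumption $L_f,L_G>0$ of \cite{SO}, while the two thresholds occur in the case $L_f=0$, which is set aside there. Later work inscribes ellipsoids in the set of guaranteed velocities \cite{SO22}, extends the method to manifolds \cite{SO24}, and synthesizes controllers that follow the resulting paths \cite{MSWO,SMO}. The methods of \cite{DVGPT} use similar knowledge to overapproximate the true reachable set. To the best of our knowledge, none of these works decides when its approximation equals the GRS.

Our argument rests on the rigidity of extreme Lipschitz maps. A system that is as bad as possible at a state $x$ uses its entire Lipschitz allowance between $0$ and $x$. Its deviation from the known dynamics can consequently rotate no faster than the direction of $x$. A worst drift must follow the costate, whereas a worst input matrix must follow only the rotation of the costate relative to the optimal input. We combine this observation with Rockafellar's Hamiltonian inclusions for convex problems \cite{R70}, which carry a gap at a small time to all later times.

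Section~2 states the problem. Section~3 describes the guaranteed velocities and their extremals, and Section~4 studies which extremals are limiting for an actual system. Section~5 proves (i)--(iii). Section~6 applies them to examples.

\subsection{Notation}
We use $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\B(y;r)$ for a closed ball, $\Sp$ for the unit sphere, and $e_i$ for the coordinate vectors. For $y\ne0$, set $\hat y=y/\|y\|$. For $\nu\in\Sp$, set $P_\nu=I-\nu\nu^T$. We write $c_+=\max\{c,0\}$ and $[A,X]=AX-XA$. The support function of a bounded set $X$ is $h_X(p)=\sup_{y\in X}p\cdot y$, and $\dist_H$ is the Hausdorff distance.

\section{Problem Statement}

We consider systems
\begin{equation}\label{eq:sys}
\dot y=f(y)+G(y)w,\qquad y(0)=0,
\end{equation}
with state $y\in\R^n$ and measurable inputs $w$ taking values in the closed unit ball $\mathcal U$ of $\R^m$.

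\subsection{Assumptions and a Reduction}

\begin{assumption}
For all $y$, $f(y)\in\im G(0)$ and $\im G(y)\subseteq\im G(0)$.
\end{assumption}

\begin{assumption}
The values $f(0)$ and $G(0)\neq0$ are given, together with global Lipschitz bounds $L_f\ge0$ for $f$ and $L_G\ge0$ for $G$. Their sum $L=L_f+L_G$ is positive.
\end{assumption}

Assumption 1 restates the factorization assumption of \cite{SO}. We call a pair $(f,G)$ with these properties \textit{consistent}, and denote the set of such pairs by $\D$. By the Arzel\`a--Ascoli theorem, $\D$ is compact under locally uniform convergence.

Let $G(0)=U\Sigma V^T$ be a reduced singular value decomposition. All trajectories lie in $\im U$. Replacing $(f,G)$ by $(U^Tf(U\cdot),U^TG(U\cdot)V)$ preserves the Lipschitz bounds and can only remove velocities. Conversely, a pair $(\tilde f,\tilde G)$ consistent with the reduced data lifts to $(U\tilde f(U^T\cdot),U\tilde G(U^T\cdot)V^T)$, with the same velocities on $\im U$. All questions below are thus unchanged if we assume, as we do from now on, that $n=m$ is the rank of $G(0)$ and
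\[
f(0)=a,\qquad G(0)=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad \sigma_1\ge\dots\ge\sigma_n>0 .
\]
We set $\kappa=\sigma_1/\sigma_n$, $q=1/\kappa$, $\chi=\kappa+1/\kappa$, and $\varrho=\sigma_n/L$. By Gr\"onwall's inequality, trajectories of consistent systems satisfy
\begin{equation}\label{eq:apriori}
\|y(t)\|\le(\|a\|+\sigma_1)(e^{Lt}-1)/L .
\end{equation}

\subsection{Witnesses and Worst Systems}

Let $\Rf(T)$ be the set of states that \eqref{eq:sys} can reach at some time $t\le T$. Following \cite{SO}, the GRS and the \textit{guaranteed velocity set (GVS)} are
\[
\RG(T)=\bigcap_{(f,G)\in\D}\Rf(T),\qquad
\VG_y=\bigcap_{(f,G)\in\D}\big(f(y)+G(y)\mathcal U\big).
\]
Let $\RV(T)$ be the set of endpoints $y(t)$, $t\le T$, of absolutely continuous solutions on $[0,t]$ of
\begin{equation}\label{eq:odi}
\dot y\in\VG_y,\qquad y(0)=0 .
\end{equation}
Such a solution is a trajectory of every consistent system, with input $w=G(y)^\dagger(\dot y-f(y))$, where $\dagger$ denotes the pseudoinverse. Hence
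\[
\RV(T)\subseteq\RG(T)\subseteq\Rf(T).
\]

We call a consistent system a \textit{witness} for a point of $\RV(T)$ if that point is not interior to $\Rf(T)$. A witness shows that the approximation cannot be enlarged to a neighborhood of the point. We call a consistent system a \textit{worst system} at horizon $T$ if $\Rf(T)=\RG(T)$.

\begin{problem}
Determine when witnesses and worst systems exist.
\end{problem}

\section{Guaranteed Velocities}

For $p\in\R^n$ and $\nu\in\Sp$, define
\[
h(p)=a\cdot p+\|\Sigma p\|,\qquad s(\nu)=\|\Sigma\nu\|,\qquad u(\nu)=\frac{\Sigma\nu}{s(\nu)},\qquad v(\nu)=a+\Sigma u(\nu)=\nabla h(\nu).
\]
At the origin, $u(\nu)$ is the best input for progress in direction $\nu$, and $v(\nu)$ is the resulting velocity. We omit the argument $\nu$ when it is clear. For $\zeta\perp\nu$, we have
\begin{equation}\label{eq:proj}
\|P_u\Sigma\zeta\|=\min_{c\in\R}\|\Sigma(\zeta-c\nu)\|\ge\sigma_n\|\zeta\| .
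\end{equation}

\subsection{Shape of the Velocity Set}

We first record an elementary fact: near the origin, the GVS is the Pontryagin difference of an ellipsoid and a ball.

\begin{lemma}\label{lem:gvs}
(i) If $\|y\|\le\varrho$, then $\VG_y=\{\xi\mid \nu\cdot\xi\le h(\nu)-L\|y\|\text{ for all }\nu\in\Sp\}$, and this set contains $a$.

(ii) If $\|y\|>\varrho$, then $\VG_y$ is empty when $L_f>0$ and equals $\{a\}$ when $L_f=0$.

(iii) If $L\|y\|<\sigma_n^2/\sigma_1$, then $v(\nu)-L\|y\|\nu\in\VG_y$ for each $\nu\in\Sp$, and $\nu$ is the only outer unit normal of $\VG_y$ at that point.
\end{lemma}

\begin{proof}
The support function of $f(y)+G(y)\mathcal U$ at $\nu$ is
\[
\nu\cdot f(y)+\|G(y)^T\nu\|\ge a\cdot\nu-L_f\|y\|+(s-L_G\|y\|)_+ .
\]
Equality holds for the consistent system
\begin{equation}\label{eq:flat}
f(y)=a-L_f\|y\|\nu,\qquad G(y)=\Sigma-\min\{L_G\|y\|,s\}\,\nu u^T .
\end{equation}
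Thus $\xi\in\VG_y$ if and only if $\nu\cdot(\xi-a)\le\max\{s(\nu)-L\|y\|,-L_f\|y\|\}$ for all $\nu$. This gives (i). If $\|y\|>\varrho$, the maximum is nonpositive for all $\nu$ near $e_n$ or $-e_n$, and negative there if $L_f>0$. This gives (ii).

The Hessian of $h$ at $\nu$ is $\Sigma P_u\Sigma/s$, which dominates $cP_\nu$ for $c=\sigma_n^2/\sigma_1$ by \eqref{eq:proj}. Hence $h(p)-c\|p\|$ is the support function of a compact convex set $K$. Under the hypothesis of (iii), $\VG_y=K+\B(0;c-L\|y\|)$. This set has one outer unit normal at each boundary point. Its support function is $h(p)-L\|y\|\|p\|$, whose gradient at $\nu$ is $v(\nu)-L\|y\|\nu$.
\end{proof}

By (i), the graph of $y\mapsto\VG_y$ over $\B(0;\varrho)$ is compact and convex. By (ii), solutions of \eqref{eq:odi} remain in $\B(0;\varrho)$ if $L_f>0$ or $a=0$. If $a=0$, solutions can also wait at the origin, so $\RV(T)$ is the set of endpoints at time exactly $T$. In that case $\RV(T)$ is compact and convex.

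\subsection{Extremals}

The Hamiltonian $h(p)-L\|x\|\|p\|$ produces the equations
\begin{equation}\label{eq:ext}
\dot x=v(\hat p)-L\|x\|\hat p,\qquad \dot p=L\|p\|\hat x,\qquad x(0)=0,\quad p(0)=\nu_0 .
\end{equation}
They are singular at the initial state, so we check that they have regular solutions.

\begin{lemma}\label{lem:ext}
Let $N$ be a compact subset of $\{\nu_0\in\Sp\mid h(\nu_0)>0\}$. There are $t_0>0$ and solutions of \eqref{eq:ext}, for $\nu_0\in N$, such that $p$ and $z=x/t$ extend to smooth nonvanishing functions of $(t,\nu_0)$ near $[0,t_0]\times N$, with $z(0)=v(\nu_0)$. If $v(\nu_0)$ is parallel to $\nu_0$, then $\hat p=\hat z=\nu_0$ at all times. If $a=0$ and $\nu_0$ lies in a coordinate plane, then $x$ and $p$ remain in that plane.
\end{lemma}

\begin{proof}
For a real parameter $t$, consider the following equations for $(Z,\Pi)\in C([0,1];\R^{2n})$:
\begin{align*}
Z(\lambda)&=\int_0^1\Big(\nabla h(\Pi(\lambda\tau))-tL\lambda\tau\|Z(\lambda\tau)\|\,\hat\Pi(\lambda\tau)\Big)d\tau,\\
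\Pi(\lambda)&=\nu_0+tL\int_0^\lambda\|\Pi(\tau)\|\,\hat Z(\tau)\,d\tau .
\end{align*}
At $t=0$ they have the constant solution $(v(\nu_0),\nu_0)$. Both components are nonzero because $\nu_0\cdot v(\nu_0)=h(\nu_0)>0$. The equations are smooth near this solution, and their linearization in $(Z,\Pi)$ is block triangular with identity diagonal blocks. The implicit function theorem gives a locally unique solution $(Z_t,\Pi_t)$, smooth in $(t,\nu_0)$.

Uniqueness implies $(Z_t,\Pi_t)(\lambda)=(Z_{\lambda t},\Pi_{\lambda t})(1)$. Therefore $x(t)=tZ_t(1)$ and $p(t)=\Pi_t(1)$ satisfy the integral form of \eqref{eq:ext}. In the two special cases, the same argument applies within the given line or plane, and uniqueness yields the claims.
\end{proof}

We call these solutions \textit{extremals}. We shrink $t_0$ so that $h(p)>0$ and $L\|x\|<\sigma_n^2/\sigma_1$ on $[0,t_0]$. By Lemma~\ref{lem:gvs}, extremals then solve \eqref{eq:odi}. An extremal carries three unit vectors: the costate direction $\nu=\hat p$, the input $u=u(\nu)$, and the state direction $d=\hat z$, which equals $\hat x$ for $t>0$. We denote their \textit{turning rates} by
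\begin{equation}\label{eq:rates}
\alpha=\|\dot\nu\|,\qquad\beta=\|\dot u\|,\qquad\omega=\|\dot d\| .
\end{equation}

\begin{lemma}\label{lem:rates}
At $t=0$, let $\theta\in[0,\pi/2)$ be the angle between $\nu$ and $v$. Then $\alpha=L\sin\theta$, $\beta\ge\sigma_n\alpha/s$, and
\begin{equation}\label{eq:omega}
2\alpha\omega\ge\alpha^2+\frac{s\cos\theta}{\|v\|}\beta^2,\qquad
2\omega\le\Big(1+\frac{\sigma_1^2}{s\|v\|}\Big)\alpha .
\end{equation}
The first inequality in \eqref{eq:omega} is an equality if $x$ and $p$ remain in a plane. If $a=0$, $\kappa>1$, and $\nu_0\in\operatorname{span}(e_1,e_n)$ lies on neither axis, then $\alpha>0$ and
\begin{equation}\label{eq:planar}
\frac\beta\alpha=b,\qquad\frac\omega\alpha=\frac{\chi}{2(\chi-b)},\qquad\text{where } b=\frac{\sigma_1\sigma_n}{s^2}\text{ ranges over }(q,\kappa).
\end{equation}
\end{lemma}

\begin{proof}
At $t=0$ we have $d=\hat v$ and $2\dot z=\ddot x=\Sigma\dot u-L\|v\|\nu$. Hence
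\[
\dot\nu=LP_\nu d,\qquad \dot u=P_u\Sigma\dot\nu/s,\qquad 2\dot d=P_d\big(\Sigma\dot u/\|v\|-L\nu\big).
\]
Together with \eqref{eq:proj} and $\|P_\nu d\|=\|P_d\nu\|=\sin\theta$, these give the claims on $\alpha$ and $\beta$ and the upper bound on $\omega$. Next, $\nu\cdot\Sigma\dot u=s\,u\cdot\dot u=0$, so $L\,d\cdot\Sigma\dot u=\Sigma\dot\nu\cdot\dot u=s\beta^2$. It follows that
\[
-2L\,\nu\cdot\dot d=\alpha^2+\frac{s\cos\theta}{\|v\|}\beta^2 .
\]
Also $L|\nu\cdot\dot d|=L|P_d\nu\cdot\dot d|\le\alpha\omega$, with equality in a plane. This proves \eqref{eq:omega}.

In the last case, $v$ is parallel to $\Sigma^2\nu$, so $\theta>0$. A determinant computation gives $\|P_u\Sigma\dot\nu\|=\sigma_1\sigma_n\alpha/s$, and thus $\beta=b\alpha$. Moreover, $s/\|v\|=\cos\theta=s^2/\|\Sigma^2\nu\|$ and $\|\Sigma^2\nu\|^2=(\sigma_1^2+\sigma_n^2)s^2-\sigma_1^2\sigma_n^2$. Hence $b^2\cos^2\theta=b/(\chi-b)$, which yields \eqref{eq:planar}.
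\end{proof}

\section{Witnesses}

The existence of witnesses is governed by two \textit{turning conditions}:
\begin{equation*}
\text{(F)}\quad\alpha\le\omega,\qquad\qquad\text{(G)}\quad|\alpha-\beta|\le\omega .
\end{equation*}
We say that (F) \textit{applies} if $L_f>0$, and that (G) applies if $L_G>0$.

\subsection{Necessity of the Turning Conditions}

Define the \textit{slack} of a consistent system at $(y,\nu)\in\R^n\times\Sp$ by
\[
S(y,\nu)=\Big(L_f\|y\|+\nu\cdot(f(y)-a)\Big)+\Big(L_G\|y\|+\nu\cdot(G(y)-\Sigma)u(\nu)\Big).
\]
Both summands are nonnegative. We say that the system is \textit{tight} at $(y,\nu)$ if $S(y,\nu)=0$.

\begin{lemma}\label{lem:tight}
Let a consistent system be tight along a $C^1$ curve $(x(t),\nu(t))$ with $x(t)\ne0$, not necessarily an extremal. Define $\alpha,\beta,\omega$ by \eqref{eq:rates}, with $u=u(\nu)$ and $d=\hat x$. Then each applicable turning condition holds along the curve.
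\end{lemma}

\begin{proof}
With $r=\|x\|$, we have $\|\dot x\|^2=\dot r^2+r^2\omega^2$. If $L_f>0$, tightness forces $(a-f(x))/L_f=r\nu$. This vector has squared speed $\dot r^2+r^2\alpha^2$, which cannot exceed $\|\dot x\|^2$. Hence (F) holds.

If $L_G>0$, let $E(t)=(\Sigma-G(x(t)))/L_G$. From $\|E\|\le r$ and $\nu\cdot Eu=r$, we obtain $Eu=r\nu$ and $E^T\nu=ru$. For almost every $t$, $E$ is differentiable, $\|\dot E\|\le\|\dot x\|$, and
\[
\dot Eu=\dot r\nu+(r\dot\nu-E\dot u).
\]
The two terms are orthogonal, since $\nu\cdot E\dot u=r\,u\cdot\dot u=0$. Thus $r\omega\ge\|r\dot\nu-E\dot u\|\ge r(\alpha-\beta)$. The same argument for $\dot E^T\nu$ gives $\omega\ge\beta-\alpha$. By continuity, (G) holds everywhere.
\end{proof}

We will also use the fact that interior points propagate. If $y$ is a trajectory of a consistent system and $t_1\le t_2$, then
\begin{equation}\label{eq:prop}
\B(y(t_1);\eta)\subseteq\Rf(t_1)\quad\Longrightarrow\quad\B\big(y(t_2);\eta e^{-L(t_2-t_1)}\big)\subseteq\Rf(t_2).
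\end{equation}
Indeed, run the system backward from a point of the second ball, using the input of $y$. By Gr\"onwall's inequality, it is in the first ball at time $t_1$. The radii do not depend on the system, so \eqref{eq:prop} also holds for $\RG$ along solutions of \eqref{eq:odi}.

\begin{theorem}\label{thm:nec}
Let $x$ be an extremal and $0<T\le t_0$. Every witness for $x(T)$ at horizon $T$ is tight at $(x(t),\nu(t))$ for all $t\in[0,T]$. If an applicable turning condition fails at some $t\in[0,T]$, then $x(T)\in\intr\RG(T)$.
\end{theorem}

\begin{proof}
Let $(f,G)\in\D$ fail to be tight somewhere on the extremal. By continuity, its slack is positive at some $t_1\in(0,T)$, which means that $\nu\cdot(f(x)+G(x)u)>\nu\cdot\dot x$ at $t_1$. An outer unit normal of $f(x)+G(x)\mathcal U$ at $\dot x$ would also be a normal of $\VG_x$, and would equal $\nu$ by Lemma~\ref{lem:gvs}(iii). The strict inequality rules this out, so $\dot x$ is interior to $f(x)+G(x)\mathcal U$. That is, at time $t_1$, $G(x)$ is invertible and $\|G(x)^{-1}(\dot x-f(x))\|<1$.

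This is an open condition. Hence there are $\delta\in(0,t_1)$, $\eta>0$, and a neighborhood $\mathcal O$ of $(f,G)$ in $\D$ such that all curves
\[
x(t)+\frac{(t-t_1+\delta)_+}{\delta}\,\zeta,\qquad 0\le t\le t_1,\quad\|\zeta\|\le\eta,
\]
are trajectories of all systems in $\mathcal O$. By \eqref{eq:prop}, these systems reach all of $\B(x(T);\eta e^{-LT})$ within time $T$. In particular, $(f,G)$ is not a witness.

If an applicable condition fails, Lemma~\ref{lem:tight} and continuity of the rates show that no consistent system is tight throughout $[0,T]$. Finitely many neighborhoods $\mathcal O$ then cover $\D$, and the smallest of the corresponding balls lies in $\RG(T)$.
\end{proof}

\subsection{Construction of Witnesses}

Our systems are built from the identity
\begin{equation}\label{eq:cone}
\|r\zeta-r'\zeta'\|^2=(r-r')^2+rr'\|\zeta-\zeta'\|^2,\qquad \zeta,\zeta'\in\Sp,\quad r,r'\ge0 .
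\end{equation}
It shows that $y\mapsto\|y\|\Phi(\hat y)$, with value $0$ at the origin, is $1$-Lipschitz whenever $\Phi$ is a $1$-Lipschitz map from $\Sp$ to $\Sp$. The same holds for maps $\Phi$ from $\Sp$ to the orthogonal matrices, as one sees by applying $\Phi$ to a fixed unit vector.

\begin{theorem}\label{thm:suf}
Let $x$ be an extremal and $0\le k_0<1$. Suppose that at $t=0$ each applicable turning condition holds with $k_0\omega$ in place of $\omega$. Then there are $T_0\in(0,t_0]$ and $(f,G)\in\D$ such that
\begin{equation}\label{eq:half}
\Rf(T)\subseteq\{y\mid\nu(T)\cdot y\le\nu(T)\cdot x(T)\}\qquad\text{for all }T\le T_0 .
\end{equation}
In particular, $(f,G)$ is a witness for $x(T)$. The horizon $T_0$ depends only on the data of Assumption~2, on $t_0$ and $k_0$, and on a constant $C$ for which
\begin{equation}\label{eq:C}
\|\ddot\nu\|+\|\ddot u\|+\|\ddot d\|+(\alpha+\beta)\beta\le C\omega(0)\qquad\text{on }[0,t_0].
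\end{equation}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:ext} and~\ref{lem:rates}, either $\nu,u,d$ are constant or $\alpha(0),\beta(0),\omega(0)$ are all positive. In both cases a constant $C$ exists. Let $k=(1+k_0)/2$. Choose $T_0\le t_0$ so that $k_0+CT_0\le k(1-CT_0)$ and, using \eqref{eq:apriori}, so that all states reachable within time $T_0$ by consistent systems satisfy
\begin{equation}\label{eq:small}
L_G\|y\|\le(1-k^2)\sigma_n .
\end{equation}

We first construct orthogonal matrices $Q(t)$ with $Qu=\nu$, and a map $\tau:\Sp\to[0,T_0]$. If $\nu,u,d$ are constant, take $Q$ constant and $\tau=0$. Otherwise, choose an orthogonal $Q(0)$ that sends the orthonormal pair $(u,\dot u/\beta)$ to $(\nu,\dot\nu/\alpha)$ at $t=0$, and solve
\[
\dot Q=(g\nu^T-\nu g^T)Q,\qquad g=\dot\nu-Q\dot u .
\]
The solution stays orthogonal. The error $\xi=Qu-\nu$ satisfies $\dot\xi=(\nu\cdot\xi)g-(\dot\nu\cdot\xi)\nu$ and $\xi(0)=0$, so it vanishes. Hence $g\perp\nu$ and $\|\dot Q\|=\|g\|\le\alpha+\beta$.

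We have $\|g(0)\|=|\alpha(0)-\beta(0)|$, and \eqref{eq:C} gives $\|\dot g\|\le C\omega(0)$. For $e=\dot d(0)/\omega(0)$, it also gives $e\cdot\dot d\ge(1-Ct)\omega(0)>0$. By the choice of $T_0$, on $[0,T_0]$ we obtain
\[
\|\dot\nu\|\le k\,e\cdot\dot d\quad\text{if }L_f>0,\qquad\qquad\|\dot Q\|\le k\,e\cdot\dot d\quad\text{if }L_G>0 .
\]
Let $\tau(\zeta)$ be the time in $[0,T_0]$ at which the increasing function $e\cdot d$ is closest to $e\cdot\zeta$. Then $\tau(d(t))=t$. Integrating the last two bounds shows that $\nu\circ\tau$ is $k$-Lipschitz if $L_f>0$, and that $Q\circ\tau$ is $k$-Lipschitz if $L_G>0$. By \eqref{eq:cone}, the system
\begin{equation}\label{eq:witness}
f(y)=a-L_f\|y\|\,\nu(\tau(\hat y)),\qquad G(y)=\Sigma-L_G\|y\|\,Q(\tau(\hat y))
\end{equation}
is consistent.

We now bound its velocities. Fix $t\le T_0$ and a state $y\neq0$ satisfying \eqref{eq:small}. Write $\nu,u,d,s$ for the values at time $t$, and set $c=d\cdot\hat y$ and $\ell=L_G\|y\|$. Two unit vectors at distance at most $k\|\hat y-d\|$ have inner product at least $c+(1-k^2)(1-c)$. This applies to $\nu$ and $\nu(\tau(\hat y))$ if $L_f>0$, and to $u=Q(t)^T\nu$ and $Q(\tau(\hat y))^T\nu$ if $L_G>0$. Therefore $\nu\cdot f(y)\le a\cdot\nu-L_f\,d\cdot y$, and
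\begin{align*}
\|G(y)^T\nu\|^2&\le s^2+\ell^2-2s\ell\big(c+(1-k^2)(1-c)\big)\\
&=(s-\ell c)^2+\ell(1-c)\big(\ell(1+c)-2s(1-k^2)\big)\le(s-\ell c)^2,
\end{align*}
where the last step uses \eqref{eq:small}. As $s\ge\ell$, every velocity $\dot y$ of \eqref{eq:witness} at $y$ satisfies $\nu\cdot\dot y\le h(\nu)-L\,d\cdot y$. This also holds at $y=0$. By \eqref{eq:ext},
\[
\frac{d}{dt}(p\cdot y)\le h(p)=\frac{d}{dt}(p\cdot x).
\]
Each point of $\Rf(T)$ is the endpoint $y(T)$ of a trajectory that starts from $0$ at some time $t'\in[0,T]$. Since $h(p)>0$, we conclude that $p(T)\cdot y(T)\le\int_{t'}^Th(p)\,dt\le p(T)\cdot x(T)$.
\end{proof}

\section{Reachable Set}

We now pass from single extremals to entire sets. Theorem~\ref{thm:nec} concerns only the times at which an extremal is smooth. The next lemma shows that a gap found at such a time never closes. Its proof follows the approach of \cite{R70} to concave-convex Hamiltonians.

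\begin{lemma}\label{lem:persist}
Let $L_f>0$ or $a=0$. If an extremal satisfies $x(t_1)\in\intr\RG(t_1)$ for some $t_1\in(0,t_0]$, then $\RV(T)\ne\RG(T)$ for every $T\ge t_1$.
\end{lemma}

\begin{proof}
For $\|y\|\le\varrho$, let $H(y,p)=\max\{p\cdot\xi\mid\xi\in\VG_y\}$. This function is convex in $p$, and it is concave in $y$ because the GVS has a convex graph. Also, $H(y,p)\le H(0,p)=h(p)$ and $|H|\le M\|p\|$ with $M=\|a\|+\sigma_1$. For $\|y\|<\varrho$, supergradients in $y$ thus have norm at most $2M\|p\|/(\varrho-\|y\|)$, and $H$ is locally Lipschitz. On $(0,t_1]$ the extremal solves
\begin{equation}\label{eq:ham}
\dot x\in\partial_pH(x,p),\qquad-\dot p\in\partial_yH(x,p),
\end{equation}
where $\partial_p$ is the subdifferential and $\partial_y$ the superdifferential. The first inclusion says that $\dot x\in\VG_x$ and $p\cdot\dot x=H(x,p)$.

For $\|x\|<\varrho$, the right-hand side of \eqref{eq:ham} is upper semicontinuous with nonempty compact convex values. Such an inclusion has local solutions from every initial point \cite[Ch.~2]{AC}. By the bound on supergradients, we can continue $(x,p)$ either up to time $T$ inside the open ball, or until $x$ reaches the sphere $\|x\|=\varrho$ at a time $t_2\le T$. In the second case, \eqref{eq:prop} shows that $\RG(T)$ contains a neighborhood of $x(t_2)$, while $\RV(T)\subseteq\B(0;\varrho)$. This proves the claim in that case.

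In the first case, $x$ and $p$ are Lipschitz on $[0,T]$. For $\eta>0$ and almost every $t$, convexity and concavity give
\begin{multline*}
H(x(t+\eta),p(t+\eta))-H(x(t),p(t))\\
\ge\dot x(t)\cdot\big(p(t+\eta)-p(t)\big)-\dot p(t+\eta)\cdot\big(x(t+\eta)-x(t)\big).
\end{multline*}
Divided by $\eta$, the right-hand side tends to $0$ in $L^1_{loc}(0,T)$ as $\eta\to0$. So $H(x,p)$ is nondecreasing, and $h(p)\ge H(x,p)\ge h(\nu_0)>0$. In particular, $p(T)\ne0$.

Write a point of $\RV(T)$ as $y(T)$, where $y$ rests at $0$ for a while and then solves \eqref{eq:odi}. In both phases $p\cdot\dot y\le H(y,p)$, because $H(0,p)>0$. Hence
\[
\frac{d}{dt}\,p\cdot(y-x)\le\dot p\cdot(y-x)+H(y,p)-H(x,p)\le0 .
\]
Thus $p(T)\cdot y(T)\le p(T)\cdot x(T)$, and $x(T)\notin\intr\RV(T)$. On the other hand, $x(T)\in\intr\RG(T)$ by \eqref{eq:prop}.
\end{proof}

One case is immediate. If $\kappa=1$, consider the consistent system
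\begin{equation}\label{eq:iso}
f(y)=a-L_fy,\qquad G(y)=(\sigma_1-L_G\|y\|)_+I .
\end{equation}
For $a=0$, it satisfies $\frac{d}{dt}\|y\|\le\sigma_1-L\|y\|$ in $\B(0;\varrho)$, and radial solutions of \eqref{eq:odi} attain this bound. So if $a=0$ and $\kappa=1$, then \eqref{eq:iso} is a worst system at every horizon, and
\begin{equation}\label{eq:ball}
\RV(T)=\RG(T)=\B\big(0;\varrho(1-e^{-LT})\big).
\end{equation}

\subsection{Exactness -- Uncertain Drift}

\begin{theorem}\label{thm:drift}
Let $L_f>0$ and $T>0$. If $n\ge2$, then $\RV(T)=\RG(T)$ if and only if $a=0$ and $\kappa=1$. If $n=1$, then $\RV(T)=\RG(T)$ if and only if $|a|(e^{LT}-1)\le\sigma_1$.
\end{theorem}

\begin{proof}
Let $n\ge2$. Sufficiency is \eqref{eq:ball}. For necessity, by Theorem~\ref{thm:nec} and Lemma~\ref{lem:persist}, it is enough to find an extremal with $\omega(0)<\alpha(0)$.

If $a=0$ and $\kappa>1$, take $b=1$ in \eqref{eq:planar}. Since $\chi>2$, we get $\omega/\alpha<1$.

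If $a\ne0$, choose $\nu^*=\pm e_1$ with $a\cdot\nu^*\ge0$. Then $s(\nu^*)=\sigma_1$ and $\|v(\nu^*)\|=\|a+\sigma_1\nu^*\|>\sigma_1$. So $h>0$ and $\sigma_1^2<s\|v\|$ on a neighborhood of $\nu^*$ in $\Sp$. There, the derivative $P_{\hat v}\Sigma P_u\Sigma/(s\|v\|)$ of the map $\nu\mapsto\hat v(\nu)$ has norm less than $1$. As $n\ge2$, this map is not the identity on the neighborhood, and we can choose $\nu_0$ in it with $\theta>0$. Lemma~\ref{lem:rates} gives $\omega(0)<\alpha(0)$.

Let $n=1$, assume by symmetry that $a\ge0$, and set $\phi=(1-e^{-LT})/L$. The stated inequality means $(\sigma_1+a)\phi\le\varrho$. For $|y|\le\varrho$, the GVS is $[a-\sigma_1+L|y|,\,a+\sigma_1-L|y|]$. System \eqref{eq:iso} has the same largest velocity on $[0,\varrho]$ and the same smallest velocity on $[-\varrho,0]$. If the inequality holds, scalar comparison shows that both its reachable set and $\RV(T)$ equal $[-(\sigma_1-a)_+\phi,\,(\sigma_1+a)\phi]$. If the inequality fails, note that the input $w=1$ gives $\dot y\ge a+\sigma_1-L|y|$ in every consistent system. So $\RG(T)$ contains the point $(\sigma_1+a)\phi>\varrho$, which is not in $\RV(T)$.
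\end{proof}

\subsection{Exactness -- Driftless Systems}

When the drift is known to vanish, only (G) applies. This condition holds on every extremal for a whole interval of values of $\kappa$.

\begin{theorem}\label{thm:silver}
Let $L_f=0$ and $a=0$. If $\kappa<1+\sqrt2$, there is $T_0>0$ such that $\RV(T)=\RG(T)$ for all $T\le T_0$. If $\kappa\ge1+\sqrt2$, then $\RV(T)\ne\RG(T)$ for all $T>0$.
\end{theorem}

\begin{proof}
By \eqref{eq:ball}, we may assume $\kappa>1$. Take $N=\Sp$ in Lemma~\ref{lem:ext}, and set $\gamma=(1+q^2)/2<1$. The inequality $\kappa<1+\sqrt2$ is equivalent to $1-q<\gamma$, and also to $\chi<2\sqrt2$.

\textit{Equality below the threshold.} We verify the hypotheses of Theorem~\ref{thm:suf} with $k_0$ and $C$ independent of $\nu_0$. If $\alpha(0)=0$, then $\nu,u,d$ are constant and there is nothing to check. Otherwise, let $b=\beta/\alpha$ at $t=0$. Since $\cos\theta=s/\|v\|$ and $s,\|v\|\le\sigma_1$, Lemma~\ref{lem:rates} gives
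\[
2\omega/\alpha\ge1+b^2\cos^2\theta,\qquad b\ge q,\qquad b\cos\theta\ge q .
\]
If $b\le1$, then $|\alpha-\beta|/\omega\le(1-q)/\gamma<1$.

For $b>1$ we use the Kantorovich inequality. As $(\sigma_1^2I-\Sigma^2)(\Sigma^2-\sigma_n^2I)$ is positive semidefinite,
\[
(\sigma_1^2+\sigma_n^2)s^2\ge\|\Sigma^2\nu\|^2+\sigma_1^2\sigma_n^2\ge2\sigma_1\sigma_n\|\Sigma^2\nu\| .
\]
So $\cos\theta=s^2/\|\Sigma^2\nu\|\ge2/\chi>1/\sqrt2$. Thus $|\alpha-\beta|/\omega\le4(b-1)/(2+b^2)\le3/4$, because $3b^2-16b+22>0$. We can take $k_0=\max\{3/4,(1-q)/\gamma\}$.

To obtain $C$, let $\mathcal E$ be the set of unit eigenvectors of $\Sigma$. The time derivatives of $\nu,u,d$ are smooth on $[0,t_0]\times\Sp$ and vanish for $\nu_0\in\mathcal E$. The left-hand side of \eqref{eq:C} is therefore at most a constant times $\dist(\nu_0,\mathcal E)$. Let $\delta$ be the least gap between distinct eigenvalues of $\Sigma^2$. All but one of these eigenvalues are at least $\delta/2$ away from $s(\nu_0)^2$. The component of $\nu_0$ orthogonal to the remaining eigenspace has norm at least $\dist(\nu_0,\mathcal E)/\sqrt2$. Hence
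\[
2\omega(0)\ge\alpha(0)=L\,\frac{\|(\Sigma^2-s(\nu_0)^2I)\nu_0\|}{\|\Sigma^2\nu_0\|}\ge\frac{L\delta}{2\sqrt2\,\sigma_1^2}\dist(\nu_0,\mathcal E),
\]
and one constant $C$ serves for all $\nu_0$.

Theorem~\ref{thm:suf} now gives one $T_0$ such that, for every extremal and every $T\le T_0$,
\begin{equation}\label{eq:supp}
h_{\RG(T)}(\nu(T))\le\nu(T)\cdot x(T)\le h_{\RV(T)}(\nu(T)).
\end{equation}
The map $\nu_0\mapsto\nu(T)$ is homotopic to the identity of $\Sp$, so it is onto. Since $\RV(T)$ is compact and convex, \eqref{eq:supp} implies $\RG(T)\subseteq\RV(T)$.

\textit{Strict inclusion at and above the threshold.} Rescale space and time so that $\sigma_1=L=1$, and take $\nu_0=e_1\cos\varepsilon+e_n\sin\varepsilon$. For $\varepsilon=0$, the extremal is $x=re_1$ with $r=1-e^{-t}$. By Lemma~\ref{lem:ext}, the polar angles of $\nu$, $u$, and $d$ in $\operatorname{span}(e_1,e_n)$ are
\begin{equation}\label{eq:angles}
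\varepsilon\vartheta,\qquad\varepsilon q\vartheta,\qquad\varepsilon\psi,
\end{equation}
each up to $\varepsilon^2$ times a smooth function of $(t,\varepsilon)$. Here $\vartheta$ and $\psi$ are smooth functions of $t$, and hence of $r$. Linearizing \eqref{eq:ext} gives
\[
(1-r)\frac{d\vartheta}{dr}=\psi-\vartheta,\qquad(1-r)\frac{d(r\psi)}{dr}=(q^2-r)\vartheta,\qquad\vartheta(0)=1 .
\]
Comparing Taylor coefficients $\vartheta_i,\psi_i$ in $r$, we find
\begin{equation}\label{eq:coef}
\psi_0=q^2,\quad\vartheta_1=q^2-1,\quad\psi_1=2\vartheta_2=\gamma\vartheta_1,\quad3\psi_2=\big(\gamma^2+\tfrac32\gamma-1\big)\vartheta_1 .
\end{equation}
For fixed small $t>0$, as $\varepsilon\to0$ we thus have $|\alpha-\beta|/\alpha\to1-q$ and
\[
\frac\omega\alpha\to\frac{d\psi/dr}{d\vartheta/dr}=\gamma-\frac{(1-\gamma)(2-\gamma)}3\,r+O(r^2)<\gamma\le1-q .
\]
So for every sufficiently small $t>0$, some extremal violates (G) at time $t$. Theorem~\ref{thm:nec} and Lemma~\ref{lem:persist} complete the proof.
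\end{proof}

For $a=0$, Lemma~\ref{lem:gvs} shows that $\RV(T)$ depends on the Lipschitz bounds only through $L$. The GRS does distinguish between them.

\begin{corollary}\label{cor:split}
Let $a=0$. Write $\RG_{dr}$ and $\RG_{ac}$ for the GRS with $(L_f,L_G)=(L,0)$ and $(L_f,L_G)=(0,L)$, respectively. If $1<\kappa<1+\sqrt2$, then $\RG_{ac}(T)\subsetneq\RG_{dr}(T)$ for all small $T>0$. If $\kappa+1/\kappa>2+\sqrt3$, then for all small $T>0$ neither set contains the other.
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{thm:drift} and~\ref{thm:silver}. For the second, use \eqref{eq:planar}. At $b=1$, (F) fails and (G) holds strictly. By Theorems~\ref{thm:nec} and~\ref{thm:suf}, $x(T)$ is then interior to $\RG_{dr}(T)$ but not to $\RG_{ac}(T)$.

Next take $b=(\chi+1)/2$, which lies in $(1,\kappa)$ because $\kappa>3$. Then $\omega/\alpha=\chi/(\chi-1)>1$, so (F) holds strictly. Also, $b-1>\chi/(\chi-1)$ because $\chi^2-4\chi+1>0$, so (G) fails. For this extremal the roles of the two sets are reversed.
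\end{proof}

\subsection{One System for All Directions}

The proof of Theorem~\ref{thm:silver} uses a different witness for each extremal. We now ask how well one system can replace them all. The next lemma measures its error in terms of its slack.

\begin{lemma}\label{lem:exp}
Let $a=0$. As $T\to0$, uniformly in $\nu\in\Sp$ and $(f,G)\in\D$,
\begin{equation}\label{eq:exp}
h_{\Rf(T)}(\nu)=sT-\tfrac12L\|v\|T^2+\int_0^TS(tv,\nu)\,dt+O(T^3).
\end{equation}
The support functions of $\RG(T)$ and $\RV(T)$ have the same expansion without the integral.
\end{lemma}

\begin{proof}
Since the system can wait at the origin, it suffices to consider endpoints at time $T$. For an input $w$, let $J=\int_0^T\|w-u\|\,dt$. By \eqref{eq:apriori}, $\|y(t)-tv\|=O(J+T^2)$. Hence
\[
\nu\cdot\dot y=s\,u\cdot w-Lt\|v\|+S(tv,\nu)+O\big(J+T^2+T\|w-u\|\big).
\]
We have $u\cdot w\le1-\frac12\|w-u\|^2$ and $\int_0^T\|w-u\|^2dt\ge J^2/T$. So $\nu\cdot y(T)$ exceeds the sum of the first three terms of \eqref{eq:exp} by at most $-\sigma_nJ^2/(2T)+O(TJ+T^3)$. This is bounded above by $O(T^3)$, whatever the value of $J$. The input $w=u$ gives the matching lower bound.

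For the last claim, system \eqref{eq:flat} has $S(tv,\nu)=0$ for small $t$, which bounds $h_{\RG(T)}(\nu)$ from above. By Lemma~\ref{lem:gvs}(iii), the solution of $\dot y=v-L\|y\|\nu$ solves \eqref{eq:odi} for small $t$. It gives the same bound for $h_{\RV(T)}(\nu)$ from below.
\end{proof}

As $\RV(T)$ is convex and $\RV(T)\subseteq\RG(T)\subseteq\Rf(T)$, Lemma~\ref{lem:exp} yields
\begin{equation}\label{eq:dH}
\dist_H\big(\Rf(T),\RG(T)\big)=\max_{\nu\in\Sp}\int_0^TS(tv(\nu),\nu)\,dt+O(T^3).
\end{equation}
In particular, every consistent system matches the GRS up to $O(T^2)$. The next theorem decides when some system does better. The case $\kappa=1$ was settled in \eqref{eq:ball}.

\begin{theorem}\label{thm:golden}
Let $a=0$ and $\kappa>1$.

(i) If $L_f=0$ and $\kappa\le(1+\sqrt5)/2$, one consistent system satisfies $\dist_H(\Rf(T),\RG(T))=O(T^3)$ as $T\to0$.

(ii) If $L_f>0$ or $\kappa>(1+\sqrt5)/2$, there are $c,T_1>0$ such that $\dist_H(\Rf(T),\RG(T))\ge cT^2$ for all $(f,G)\in\D$ and $T\le T_1$.

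(iii) In both cases, no worst system exists at any sufficiently small horizon $T>0$.
\end{theorem}

\begin{proof}
(i) By \eqref{eq:dH}, we need a system that is tight at $(tv(\nu),\nu)$ for all $t\geq0$ and $\nu\in\Sp$. Let $A=-\log\Sigma$. For $\zeta\in\Sp$, set $\zeta_\lambda=\Sigma^{-\lambda}\zeta/\|\Sigma^{-\lambda}\zeta\|$ and $\Omega_\lambda=[A,\zeta_\lambda\zeta_\lambda^T]$. The matrix $\Omega_\lambda$ is skew-symmetric, and $\partial_\lambda\zeta_\lambda=\Omega_\lambda\zeta_\lambda$. (The projector $\zeta_\lambda\zeta_\lambda^T$ follows Brockett's double bracket flow \cite{B91}.) Define orthogonal matrices $Q_\lambda(\zeta)$ by
\[
\partial_\lambda Q_\lambda=\Omega_\lambda Q_\lambda,\qquad Q_1=I .
\]
Then $Q_2\zeta_1=\zeta_2$. For $\zeta=\hat v(\nu)$, we have $\zeta_1=u(\nu)$ and $\zeta_2=\nu$.

Let a prime denote the derivative in $\zeta$ along a unit tangent vector of $\Sp$. Then $\|(\zeta_\lambda\zeta_\lambda^T)'\|=\|\zeta_\lambda'\|\le\kappa^\lambda$. Subtracting a suitable multiple of $I$ from $A$ leaves commutators unchanged and reduces its norm to $\frac12\log\kappa$. So $\|\Omega_\lambda'\|\le\kappa^\lambda\log\kappa$. Since $\partial_\lambda(Q_\lambda^TQ_\lambda')=Q_\lambda^T\Omega_\lambda'Q_\lambda$, we obtain
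\[
\|Q_2'\|\le\int_1^2\kappa^\lambda\log\kappa\,d\lambda=\kappa^2-\kappa\le1 .
\]
For each unit vector $w$, the map $\zeta\mapsto Q_2(\zeta)w$ therefore does not increase spherical distances, and hence does not increase Euclidean distances on $\Sp$. By \eqref{eq:cone}, the system $f=0$, $G(y)=\Sigma-L\|y\|Q_2(\hat y)$ is consistent. It is tight at $(tv,\nu)$ because $Q_2(\hat v)u=\nu$.

(ii) Otherwise there are $T_j\to0$ and $(f_j,G_j)\in\D$ whose distance at horizon $T_j$ is $o(T_j^2)$. The rescaled pairs
\[
y\mapsto\Big(f_j(T_jy)/T_j,\ \Sigma+(G_j(T_jy)-\Sigma)/T_j\Big)
\]
are consistent, and a subsequence converges in $\D$. By \eqref{eq:dH}, the slack of the limit satisfies $\int_0^1S(tv(\nu),\nu)\,dt=0$ for all $\nu$. The limit is thus tight at every pair $(v(\nu),\nu)$. Apply Lemma~\ref{lem:tight} to these pairs with $\nu=e_1\cos t+e_n\sin t$. At $t=0$, the rates are $\alpha=1$, $\beta=q$, and $\omega=q^2$. Condition (F) fails, so $L_f=0$ and $L_G>0$. Condition (G) then gives $1-q\le q^2$, i.e., $\kappa^2-\kappa\le1$. This contradicts the hypothesis.

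(iii) It remains to consider case (i), in which $\kappa<1+\sqrt2$. For $T\le T_0$, \eqref{eq:supp} shows that a worst system is a witness for the endpoints of all extremals. By Theorem~\ref{thm:nec}, it is tight along all of them.

Consider the planar extremals of \eqref{eq:angles}, with $\sigma_1=L=1$. By \eqref{eq:coef}, the map from $(t,\varepsilon)$ to the polar angles of $\nu$ and $d$ has, at $t=0$, the Jacobian
\[
\varepsilon(\vartheta_1\psi_0-\psi_1)+O(\varepsilon^2)=\tfrac12\varepsilon(1-q^2)^2+O(\varepsilon^2).
\]
Fix a small $\varepsilon\ne0$ and then a small $t\in(0,T)$. The map is a local diffeomorphism there. Hence there is a curve of tight pairs along which $d$ is constant and $\nu$ moves. On this curve $\omega=0$ and $\alpha>0$, while $\beta/\alpha$ is close to $q<1$. This violates (G), contradicting Lemma~\ref{lem:tight}.
\end{proof}

\section{Examples}

The criteria above can be checked from the known data without computing a reachable set. We apply them to data used in earlier work, always for the class $\D$ of Section~2.

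\subsection{Systems with No Drift at the Origin}

One of the vehicle computations in \cite{SMO} uses, for the actuated states, $f(0)=0$, $G(0)=\operatorname{diag}(1,2)$, $L_f=0$, and $L_G=3$. Here $\kappa=2$ lies between the two thresholds. By Theorem~\ref{thm:silver} and \eqref{eq:supp}, the GRS on a short horizon is convex, and its exact support function is obtained by integrating \eqref{eq:ext}. By Theorem~\ref{thm:golden}, every single consistent system nevertheless exceeds this set by an amount of order $T^2$. If $L_f$ is replaced by any positive number, Theorem~\ref{thm:drift} shows that exactness is lost at all horizons.

The three-dimensional example of \cite{SO} has $f(0)=0$, $L_f=L_G=1$, $\sigma_1\approx11.43$, and $\sigma_3=2.5$, so $\kappa\approx4.57$. By Theorem~\ref{thm:drift}, no improvement in the approximation of the GVS can recover its GRS at any horizon. By Theorem~\ref{thm:silver}, this would remain true if the drift were known to vanish. Since $\kappa+1/\kappa\approx4.79>2+\sqrt3$, Corollary~\ref{cor:split} shows that assigning the entire bound $L=2$ to the drift or to the input matrix gives incomparable guarantees on short horizons.

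\subsection{Quadrocopter Roll and Pitch Rates}

The quadrocopter of \cite{SO} has $a\approx(-8.73,13.09)$, $\Sigma=\sigma_1I$ with $\sigma_1\approx111.11$, and $L_f=L_G=1$. By Lemma~\ref{lem:gvs}, the ball of velocities used there is the exact GVS. Since $u=\nu$, we have $\alpha=\beta$, and (G) always holds. For $\nu_0\ne\pm\hat a$, the equality case of \eqref{eq:omega} gives
\[
\frac{\omega(0)}{\alpha(0)}=1-\frac{a\cdot v}{2\|v\|^2},\qquad v=a+\sigma_1\nu_0 .
\]
The sign of $a\cdot v$ thus separates these extremals. One that departs against the drift, with $a\cdot v<0$, stays on the boundary of the GRS for a positive time. One that departs with the drift, with $a\cdot v>0$, enters the interior of the GRS immediately.

The loss is caused by the uncertainty in the drift. With $(L_f,L_G)=(0,2)$, the GVS in $\B(0;\varrho)$ is unchanged, but the velocity sets of \eqref{eq:iso} now equal the GVS everywhere. That system is then a worst system at every horizon.

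\section{Conclusion and Future Work}

The worst case assumed by the method of guaranteed velocities can belong to an actual system only if it turns slowly enough. In rank at least two, uncertain drift makes the method lose states at every horizon, except for fully symmetric data. For driftless systems, the method loses nothing on short horizons exactly when the condition number is below the silver ratio, and one system captures the GRS to second order exactly when it is at most the golden ratio.

Several questions remain. We have not determined the largest horizon of equality in Theorem~\ref{thm:silver}. For a known nonzero drift and $\kappa>1$, Theorems~\ref{thm:nec} and~\ref{thm:suf} test individual extremals, but we have no closed-form condition on $(a,\Sigma)$ for equality of the sets. Our classification of worst systems is also limited to $f(0)=0$ and short horizons. Finally, Theorem~\ref{thm:nec} identifies directions in which guaranteed states lie beyond $\RV(T)$, and it would be useful to compute those states in real time.

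\end{document}
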